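# Efficient Language Generation with Feedback: √T Mistakes from a Context-Free Core

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Karbasi, Mehrotra & Velegkas (2026) showed that a generator with mistake feedback succeeds in the limit as soon as the target language *contains* an infinite set from a known countable family. We study the cost of exploiting such a subset in polynomial time.

Let the target be any language that contains the language of an unknown context-free grammar with $n$ rules. Suppose each example is, with conditional probability at least $\delta$, a new string of that grammar of length at most $\ell$. All other examples may be arbitrary. We give a randomized polynomial-time generator that makes $\mathrm{poly}(n,\ell,1/\delta)\sqrt T$ expected mistakes in $T$ rounds. This holds against adaptive adversaries, when repeated outputs count as mistakes, and for multiple context-free grammars of any fixed fan-out.

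If refuting random $k$-SAT on $N$ variables with $N^{\alpha k}$ clauses is hard for every $\alpha<1/2$, then the exponent $1/2$ is optimal. With unlimited time, the dependence on $T$ disappears. Assuming local pseudorandom generators, an adaptive adversary forces superpolynomially many mistakes from every efficient generator even when the target is itself regular.

## 1. Introduction

How much can a generator with limited time gain from being told which of its outputs were wrong? In the model of Kleinberg & Mullainathan (2024), an adversary presents strings of an unknown language $K$, and the generator must eventually produce only unseen strings of $K$. Hanneke et al. (2026) added one bit of feedback per output. They proved that a collection is then generable exactly when it has a countable *inner-cover*: a countable family of infinite sets, one of which lies inside each target.

The appeal of this theorem is that the target need not be simple. It only needs a simple part, which we call a *core*. For instance, the valid programs of a programming language need not be context-free, yet they typically include large context-free fragments.

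The generator behind the theorem tries the candidate cores one at a time. When cores are described by grammars, this can cost exponentially many mistakes. Weighted voting over all grammars makes few mistakes but takes exponential time. Learning the grammar is also problematic: even if $K$ is context-free and membership queries are available, this is cryptographically hard (Angluin & Kharitonov, 1995). We show that an unknown core can nevertheless be exploited efficiently, and we determine the best rate under a standard average-case hypothesis.

### 1.1. Our Results and Their Implications

We call an adversary *informative* if each of its examples has conditional probability at least $\delta$ of being a new core string of length at most $\ell$.

**Informal Theorem 1.1** (Main result; see Theorem 3.1). *One randomized polynomial-time generator with mistake feedback has the following guarantee. If $K$ has a context-free core with $n$ rules and the adversary is informative for $T$ rounds, then the generator makes $\mathrm{poly}(n,\ell,1/\delta)\sqrt T$ expected mistakes in those rounds.*

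So, while the examples stay informative, the average error falls below any $\varepsilon$ after $\mathrm{poly}(n,\ell,1/\delta,1/\varepsilon)$ rounds. The generator knows none of the parameters, and nothing is assumed about $K$ outside its core. The theorem also covers multiple context-free grammars of fixed fan-out, a common model of natural-language syntax.

**Informal Theorem 1.2** (Matching lower bound; see Theorem 3.3). *Suppose that for every $\alpha<1/2$, random $k$-SAT with $N^{\alpha k}$ clauses is hard to refute for infinitely many $k$. Then no polynomial-time generator can replace $\sqrt T$ by $T^{\beta}$ with $\beta<1/2$, even for regular cores.*

**The barrier is computational.** With unlimited time, $O(n\log n/\delta)$ expected mistakes suffice (Proposition 3.5).

**Clean targets.** Theorem 3.3 uses targets that are larger than their cores. If the target equals its core, we prove a weaker lower bound. Assuming local pseudorandom generators, no efficient generator makes only $\mathrm{poly}(n,\ell)$ mistakes on regular languages against adaptive adversaries (Theorem 3.4).

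**Queries versus mistakes.** Hanneke et al. showed that, for set-based generation in the limit, these two kinds of feedback have equal power. For efficient generators, polynomially many membership queries per round reduce the expected mistakes on context-free cores to $n/\delta+1$ (Proposition 3.6). The lower bounds above rule this out for mistake feedback.

### 1.2. Technical Overview

**Boxes.** A node of a parse tree cuts a string into three parts: the yields of its two children, and the rest. Strings that use the same rule at the same positions can exchange these parts. They therefore span a product set inside the core, which we call a *box*. Boxes serve as finite analogues of the sets in an inner-cover.

**A filter.** We keep a record of positive and negative strings, and use it to mark some strings as *promising*. The generator outputs an unused promising string when there is one, and records it as negative if it is rejected. Otherwise the generator is *stuck*, and may record any unused string as positive. A matrix potential gives two guarantees. First, $N$ positives come with fewer than $3N$ negatives. Second, a box inside $K$ contains few positives if its sides are well below $N$ and its volume is well below $N^2$.

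**Two uses of the filter.** We first take as positives the examples that follow stuck rounds. They cannot concentrate in a small box, and we deduce that some of them span a box of volume nearly $N^2$. We then guess a region where this box is dense, restart the filter, and take random unused strings of the region as positives. Many of them fall in the hidden box, which the filter forbids. So the generator is unlikely to be stuck often before much of the box has been used. Up to polynomial factors, $N$ mistakes buy $N^2$ valid outputs.

**Lower bound.** Given a formula, declare its clauses to be the invalid tuples of literals. If the formula is satisfiable, the tuples of false literals form a regular core. If it is random, no generator can avoid the clauses.

### 1.3. Related Work

**Feedback and mistake bounds.** Query feedback is due to Charikar & Pabbaraju (2025). Mistake feedback and inner-covers are due to Hanneke et al. (2026). Kleinberg, Peale & Reingold (2026) and Li, Raman & Tewari (2026) bound mistakes without feedback or time constraints. Proposition 3.5 adapts the weighting approach of the former.

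**Efficient generation.** Jimenez, Kozachinskiy & Opazo (2026) give polynomial-time generators, without feedback, for parities, conjunctions and certain monotone functions. Li, Han, Shi, Jiang & Gao (2026) prove a lower bound relative to a random oracle, also without feedback. When the whole target has a small deterministic automaton, it can be learned by the algorithm of Angluin (1987). These results do not address targets that only contain a simple language.

**Sources of our techniques.** Exchanging substrings is a classical idea in grammatical inference (e.g., Clark & Eyraud, 2007). Our potential is the matrix supermartingale of Tropp (2011), used in the spirit of online matrix prediction (Hazan, Kale & Shalev-Shwartz, 2012). The Cauchy–Schwarz step and the heavy/light split come from refutation and tensor completion (Allen, O'Donnell & Witmer, 2015; Barak & Moitra, 2016; Abascal, Guruswami & Kothari, 2021). Theorem 3.3 follows the method of Daniely & Shalev-Shwartz (2016). Theorem 3.4 borrows from Angluin & Kharitonov (1995) the idea of accepting every malformed transcript.

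## 2. Model and Preliminaries

**Grammars.** Fix a finite alphabet $\Sigma$ and an integer $f\ge1$. Constants may depend on both. In a *grammar of fan-out $f$*, each nonterminal derives tuples of nonempty strings, with a fixed number of components that is at most $f$. The start symbol has one component. There are two kinds of rules:

- $X\to a$, where $a\in\Sigma$;
- $X\to g(Y,Z)$, where $g$ forms the components of $X$ by concatenating those of $Y$ and $Z$, using each exactly once.

These are multiple context-free grammars (Seki et al., 1991) in binary form. For $f=1$ they are the context-free grammars in Chomsky normal form. We write $L(G)$ for the language of $G$ and $n$ for its number of rules.

### 2.1. Generation with Mistake Feedback

The target is an infinite set $K\subseteq\Sigma^*$. In round $t$ the adversary presents a string $x_t$, not necessarily in $K$, and the generator outputs $z_t$. We consider two rules for the set $U_t$ of *used* strings, with $U_0=\emptyset$:

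- the *basic rule* of Hanneke et al., where $U_t=\{x_1,\dots,x_t\}$;
- the *strict rule*, where $U_t=\{x_1,\dots,x_t,z_1,\dots,z_{t-1}\}$.

The output is *accepted* if $z_t\in K\setminus U_t$. Otherwise it is *rejected* and counts as a mistake. The generator is told which occurred. Let $M_T$ be the number of mistakes in the first $T$ rounds.

Generators may sample uniformly from finite lists. A generator is *polynomial-time* if round $t$ takes time polynomial in $t+\sum_{i\le t}|x_i|$. The adversary may be adaptive and may see the generator's past random choices.

### 2.2. Informative Adversaries

**Definition 1.** Let $L(G)\subseteq K$. The example $x_t$ is *good* if $x_t\in L(G)\setminus U_{t-1}$ and $|x_t|\le\ell$. The adversary is *$(G,\ell,\delta)$-informative for $T$ rounds* if, for each $t\le T$ and conditioned on the entire past, $x_t$ is good with probability at least $\delta$.

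**Example 2.1.** Under the basic rule, any adversary presenting distinct core strings of length at most $\ell$ is informative with $\delta=1$. Under either rule, independent examples from a distribution are informative if the core strings of length at most $\ell$ retain mass $\delta$ after any $2T$ strings are removed.

Some assumption on the examples is necessary. Without useful examples, the languages $p\{0,1\}^*$ with a secret prefix $p$ force $2^{\Omega(|p|)}$ mistakes.

## 3. Our Results

Each result holds under both rules unless it says otherwise. Proofs appear in Section A.

### 3.1. An Efficient Generator

**Theorem 3.1.** *For every $\Sigma$ and $f$, there are a constant $c$ and a randomized polynomial-time generator with mistake feedback with the following property. Let $G$ have fan-out $f$ and $n$ rules, let $K\supseteq L(G)$, and let the adversary be $(G,\ell,\delta)$-informative for $T$ rounds. Then*
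$$\mathbb E[M_T]\le c\,(n\ell/\delta)^c\sqrt T .$$

This guarantee is compatible with success in the limit.

**Corollary 3.2.** *The generator can be chosen so that it also makes finitely many mistakes, on every example stream, whenever $K$ contains an infinite language generated by a grammar of fan-out $f$.*

### 3.2. Lower Bounds

Here $\Sigma=\{0,1\}$ and $f=1$. A random $k$-SAT formula consists of independent uniform clauses, each an ordered tuple of literals on $k$ distinct variables. A randomized algorithm *refutes* such formulas if two conditions hold. On every satisfiable formula, it answers "satisfiable" with probability at least $3/4$. On a $1-o(1)$ fraction of random formulas, it answers "random" with probability at least $3/4$.

**Hypothesis RSAT($\alpha$).** *For infinitely many $k$, no polynomial-time algorithm refutes random $k$-SAT with $N$ variables and $\lceil N^{\alpha k}\rceil$ clauses.*

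Hypotheses of this kind go back to Feige (2002). Known polynomial-time algorithms need about $N^{k/2}$ clauses (Allen et al., 2015), and sum-of-squares lower bounds support the hypothesis for all $\alpha<1/2$ (Kothari et al., 2017).

**Theorem 3.3.** *Let $0\le\beta<\alpha<1/2$ and assume RSAT($\alpha$). For no constant $c$ does a polynomial-time generator guarantee $\mathbb E[M_T]\le c(n\ell/\delta)^cT^\beta$ in the setting of Theorem 3.1. This holds even if the core has a deterministic automaton with $O(n)$ states and the examples are distinct members of $K$.*

A *local pseudorandom generator* is a family of maps $\{0,1\}^N\to\{0,1\}^{N^2}$ in which each output bit depends on $d=O(1)$ input bits, and whose output polynomial-size circuits distinguish from uniform only with negligible advantage (see Applebaum & Kachlon, 2019).

**Theorem 3.4.** *Assume a local pseudorandom generator exists, and use the basic rule. For no constant $c$ does a polynomial-time generator guarantee $\mathbb E[M_T]\le c(n\ell)^c$ for all regular targets $K=L(G)$, all $T$, and all adaptive adversaries presenting $T$ distinct strings of $K$ of length at most $\ell$.*

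### 3.3. More Time or More Feedback

**Proposition 3.5.** *In the setting of Theorem 3.1, a computationally unbounded generator that knows $n\ge2$ and $\delta$ achieves $\mathbb E[M_T]=O(n\log n/\delta)$.*

**Proposition 3.6.** *Take $f=1$ and the basic rule in the setting of Theorem 3.1. A deterministic polynomial-time generator that asks polynomially many membership queries to $K$ per round achieves $\mathbb E[M_T]\le n/\delta+1$.*

## 4. Conclusion

Given informative examples, mistake feedback lets an efficient generator exploit a grammar hidden inside an arbitrary language. The cost grows as $\sqrt T$, and under RSAT this exponent is optimal.

Several questions remain. Our polynomial factor is large, and we have not optimized it. When the target equals its core, there is a gap between Theorem 3.4 and the $\sqrt T$ upper bound. We also do not know whether randomization is necessary, or what rate is possible with a single membership query per round.

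## A. Proofs

### A.1. The Filter

Fix a length bound $s\ge2$. A *view* is a triple $(h,I,J)$, where $h\le s$ and $I,J$ are disjoint nonempty subsets of $[h]$, each a union of at most $f$ intervals. There are at most $s(s+1)^{4f}$ views. A view identifies each string $w$ of length $h$ with its three *parts*
$$(a,b,c)=\big(w|_{[h]\setminus(I\cup J)},\ w|_I,\ w|_J\big).$$
A *box* is a set of strings of the form $Q=A\times B\times C$ in some view. Its *perimeter* is $\mathrm{per}(Q)=|A|+|B|+|C|$.

A *record* is a list of entries $(w_i,y_i)$, where $w_i$ is a string and $y_i=\pm1$.

**Lemma A.1** (Filter). *Let $N\ge2$ and $1/\varepsilon$ be integers. There are a number $R=R(s,N,\varepsilon)=O(\varepsilon^{-6}\log^2(sN))$ with $R\ge1$, and a deterministic $\mathrm{poly}(s,N,1/\varepsilon)$-time algorithm that maps a record to a list of* promising *strings, with the following property.*

*Build a record by repeatedly appending either a currently promising string with sign $-1$ or a currently non-promising string with sign $+1$. If there are at most $N$ positive entries, then:*

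1. *there are fewer than $3N$ negative entries;*
2. *every box $Q$ that contains no negative entry and has $\mathrm{per}(Q)\le N/R$ and $|Q|\le N^2/R$ contains at most $\varepsilon N$ entries.*

*Proof.* We define a potential on records of length at most $4N$.

**Step 1 (Matrices).** In each view, number the values of each part in order of first appearance, so that they lie in $[4N]$. Matrices are indexed by $\mathcal I=[4N]\cup[4N]^2$, with standard basis vectors $e_{\cdot}$. Set
$$\Phi_0=2|\mathcal I|(4N+2)\cdot\#\text{views},\qquad \Lambda=\lceil\ln(15\Phi_0)\rceil,$$
$$\gamma=\varepsilon/50,\qquad \kappa=\Lambda/\gamma^2,\qquad R=\kappa^2/\gamma^2 .$$

Fix a view, and consider the entries whose strings have its length. Give each such entry $(a_i,b_i,c_i)$ the first type that applies:

- *new*, if one of its parts has not appeared earlier in that coordinate;
- *$ab$-heavy*, if $(a_i,b_i)$ appears in at least $\kappa$ earlier entries;
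- *$ac$-heavy*, if $(a_i,c_i)$ appears in at least $\kappa$ earlier entries;
- *light*.

The view has $4N+2$ *streams* of matrices $Y_i$, each with a rate $\eta$. In every stream, $Y_i=0$ unless specified below.

- In the first stream, $\eta=\gamma$ and $Y_i=e_{(a_i,b_i)}e_{c_i}^\top$ for $ab$-heavy entries.
- In the second, $\eta=\gamma$ and $Y_i=e_{(a_i,c_i)}e_{b_i}^\top$ for $ac$-heavy entries.
- There is one stream for each $d\in[4N]$, with $\eta=\gamma^2/\kappa$. For each $a$, split the light entries with first part $a$ into consecutive *buckets* of size $d$, the last possibly smaller. For a light entry $i$, put
$$Y_i=\sum_{j<i\text{ in the bucket of }i}y_j\,e_{(b_i,c_j)}e_{(b_j,c_i)}^\top .$$

Each $Y_i$ depends on $w_i$ and on earlier entries, but not on $y_i$. Let $X_i=\begin{pmatrix}0&Y_i\\Y_i^\top&0\end{pmatrix}$ and define
$$\Phi=\Phi_0+\sum_{\text{views, streams}}\operatorname{tr}\exp\Big(\sum_i\big(\eta y_iX_i-\tfrac{\eta^2}2X_i^2\big)\Big).$$
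Initially $\Phi=2\Phi_0$, and always $\Phi\ge\Phi_0$.

**Step 2 (Promising strings).** Let $\Phi^\pm(w)$ be the potential after appending $(w,\pm1)$. Lieb's theorem (1973) states that, for symmetric $M$, the map $P\mapsto\operatorname{tr}\exp(M+\log P)$ is concave on positive definite matrices. Since $\log\cosh(\eta X)\preceq\eta^2X^2/2$ and the trace exponential is monotone,
$$\tfrac12\sum_{y=\pm1}\operatorname{tr}e^{M+y\eta X-\eta^2X^2/2}\le\operatorname{tr}e^{M+\log\cosh(\eta X)-\eta^2X^2/2}\le\operatorname{tr}e^M .$$
Hence $\Phi^+(w)+\Phi^-(w)\le2\Phi$.

Call $w$ a *candidate* if, in some view, all three of its parts have already appeared. There are at most $(4N)^3$ candidates per view. For every other string all the appended matrices vanish, so $\Phi^\pm(w)=\Phi$.

For each candidate, estimate $\Phi^-(w)/\Phi$ to within $1/(2N)$. Truncated Taylor series do this in polynomial time, since the matrices have polynomial dimension and norm. Declare a candidate promising if its estimate is at most $1-3/(2N)$. Then:

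- a promising string has $\Phi^-(w)\le(1-1/N)\Phi$;
- every other string has $\Phi^+(w)\le(1+2/N)\Phi$.

With $\nu$ negative entries and at most $N$ positive ones, we get $\Phi_0\le\Phi\le2\Phi_0e^{2-\nu/N}$. So $\nu<3N$, which is the first claim. Inductively, the record always has fewer than $4N$ entries, so all the potentials above are defined.

We also get $\Phi\le15\Phi_0$, so every matrix in an exponent has largest eigenvalue at most $\Lambda$. Evaluating its quadratic form at $(p,q)$ gives, for each stream and all vectors $p,q$,
$$\sum_iy_i\,p^\top Y_iq\ \le\ \eta\sum_i\big(\|Y_iq\|^2+\|Y_i^\top p\|^2\big)+\frac\Lambda\eta\big(\|p\|^2+\|q\|^2\big).\tag{1}$$

**Step 3 (Counting entries in a box).** Let $Q=A\times B\times C$ be as in the second claim. We may assume that its sides are nonempty and consist of values appearing in the record. All entries in $Q$ are positive. We count them by type.

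*New entries.* There are at most $\mathrm{per}(Q)\le\gamma N$.

*Heavy entries.* Let $p$ indicate the pairs in $A\times B$ that appear at least $\kappa$ times, and let $q$ indicate $C$. Then $\|p\|^2\le4N/\kappa$. In the first stream, the left side of (1) counts the $ab$-heavy entries in $Q$. Their number is therefore at most
$$8\gamma N+\frac\Lambda\gamma\Big(\frac{4N}\kappa+\frac NR\Big)\le13\gamma N .$$
The same bound holds for $ac$-heavy entries.

*Light entries.* Use the stream $d=\lceil4N/|A|\rceil$. Then $d|A|\le5N$, and at most $|A|+4N/d\le2|A|$ buckets have their first part in $A$. Let $\varphi_i=\mathbb 1\{b_i\in B,\,c_i\in C\}$, and let $p$ indicate $B\times C$. For a light entry $i$,
$$p^\top Y_ip=\sum_{j<i\text{ in the bucket of }i}y_j\varphi_i\varphi_j .$$
The number $\lambda$ of light entries in $Q$ is the sum of $y_i\varphi_i$ over the buckets with first part in $A$. By Cauchy–Schwarz,
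$$\lambda^2\le2|A|\sum_{\text{all buckets}}\Big(\sum_{i\in\text{bucket}}y_i\varphi_i\Big)^2\le2|A|\Big(4N+2\sum_iy_i\,p^\top Y_ip\Big).$$

Within a bucket, each value of $b$ or $c$ appears at most $\kappa$ times. So the coordinates of $Y_ip$ have absolute value at most $\kappa$, and these absolute values sum to at most $d$. Thus $\|Y_ip\|^2\le\kappa d$, and likewise $\|Y_i^\top p\|^2\le\kappa d$. Now (1) gives
$$\sum_iy_i\,p^\top Y_ip\le8\gamma^2dN+2\kappa^2|B||C|.$$
Therefore
$$\lambda^2\le8N|A|+32\gamma^2N\,d|A|+8\kappa^2|Q|\le176\gamma^2N^2,$$
and $\lambda\le14\gamma N$.

In total, $Q$ contains at most $41\gamma N\le\varepsilon N$ entries. ∎

### A.2. Scattered Examples Span a Large Box

Let $N$ be a power of two, and define
$$\rho=\frac1{8(s+1)^{4f+3}\log_2^3(2N)},\quad \tau=\Big(\frac\rho2\Big)^3,\quad R=R(s,N,\rho/2),\quad W=\Big(\frac{\rho N}{3R}\Big)^2.\tag{2}$$

Let $E$ be a list of $N$ strings. For a view and one of its three coordinates, *class $j$* is the set of values that occur there in at least $2^j$ and fewer than $2^{j+1}$ members of $E$. A *frame* of $E$ is a box whose three sides are classes. There are at most $1/\rho$ frames, and they can be computed from $E$.

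**Lemma A.2.** *Let $s\ge\max(n,|\Sigma|)$ and $N\ge16s^4R$. Suppose $E$ includes a set $E_0$ of at least $N/(2s)$ distinct strings of $L(G)$, each of length at most $s$. Suppose also that every box $Q\subseteq L(G)$ with $\mathrm{per}(Q)\le N/R$ and $|Q|\le N^2/R$ contains at most $\rho N/2$ strings of $E_0$.*

*Then some frame $F$ contains a box $Q\subseteq L(G)$, in the same view, with $|Q|\ge W$ and $|Q|\ge\tau|F|$.*

*Proof.* For $w\in E_0$ and a set $P$ of positions, call $w|_P$ *popular* if at least $3R$ strings of $E_0$ of the same length agree with $w$ on $P$. At most $3Rs^2|\Sigma|\le N/(4s)$ strings have an unpopular single position. At least $N/(4s)$ strings remain, and we fix a parse tree for each.

Each node of a parse tree occupies a tuple of intervals. Call the node popular if the restriction of the string to these positions is popular. The leaves are popular. The root is not, because the strings of $E_0$ are distinct. So we can choose an unpopular node with two popular children. These children determine a view. Label the string with:

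- its length, the rule at the chosen node, and the ordered intervals of both children;
- whether the part outside the node is popular;
- the classes of its three parts.

There are at most $2s^2(s+1)^{4f}\log_2^3(2N)$ labels, so some set $E'$ of at least $\rho N$ strings shares one. Let $A,B,C$ be the sets of their first, second and third parts. Put $Q=A\times B\times C$, and let $F\supseteq Q$ be the frame named by the label.

*Validity.* Take three strings of $E'$. In the parse tree of the first, replace the two child subtrees of the chosen node by the corresponding subtrees of the second and third strings. The nonterminals and the component lengths agree. So the result is a parse tree, and its yield combines the three parts. Hence $Q\subseteq L(G)$.

*Volume.* Suppose the outside parts are popular. Then each side has at most $N/(3R)$ values, so $\mathrm{per}(Q)\le N/R$. Since $Q\supseteq E'$, the hypothesis forces $|Q|>N^2/R\ge W$.

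Otherwise, $|A|\ge\rho N/(3R)$. The chosen nodes are unpopular, so also $|B||C|\ge\rho N/(3R)$. Again $|Q|\ge W$.

*Density.* Class $j$ has at most $N/2^j$ values. If it is a side of $F$, the strings of $E'$ take at least $\rho N/2^{j+1}$ of these values. So each side of $Q$ fills at least a $\rho/2$ fraction of the corresponding side of $F$. ∎

### A.3. Proof of Theorem 3.1

**Sessions.** A session with parameters $(N,\varepsilon)$ starts the filter on an empty record. In round $t$ it acts as follows.

- If some promising string lies outside $U_t$, output it. If it is rejected, append it with sign $-1$.
- Otherwise the round is *stuck*. Output the empty string and obtain one string from the session's *source*. Append that string with sign $+1$, unless it is promising.

The session ends after processing $N$ stuck rounds. We use three facts:

1. By Lemma A.1, a session makes at most $4N$ mistakes.
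2. Negative entries lie outside $K$, so no box inside $L(G)$ contains one.
3. In a stuck round $t$, all promising strings are in $U_t$. A source string outside $U_t$ is therefore always appended.

**Runs.** A run has parameters $s$ and $H$, and operates only in rounds $t<H$. Let $N$ be the least power of two with $N\ge16s^4R$ and $W\ge8H/\tau$, using (2). Let $N'$ be the least power of two with $N'\ge3NR'$, where $R'=R(s,N',\tau/8)$. Both $N$ and $N'$ are at most $\mathrm{poly}(s,\log H)\sqrt H$.

*Phase 1.* Perform a session with parameters $(N,\rho/2)$. Its source after a stuck round $t$ is the next example $x_{t+1}$, which is processed before the next output. Let $E$ list these $N$ examples.

*Phase 2.* Perform $\lceil8s/(\rho\tau)\rceil$ trials, each as follows.

1. Choose a uniformly random frame $F$ of $E$. If there is none, or if $|F|<W$, end the trial.
2. Fix three side sizes, at most those of $F$, whose product lies in $[W,2W]$. Such sizes are found by decreasing the sides one unit at a time. Choose independent uniform subsets of these sizes, and let $F'$ be their product.
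3. Perform a session with parameters $(N',\tau/8)$. Its source in round $t$ is a uniform string of $F'\setminus U_t$. This set is nonempty because $|U_t|\le2H<W$.

If all trials end, the run *gives up*. On every execution, a run makes at most $\mathrm{poly}(s,\log H)\sqrt H$ mistakes.

**Lemma A.3.** *If $s\ge\max(n,\ell,1/\delta,|\Sigma|)$, a run gives up by round $T$ with probability at most $2^{-s}$.*

*Proof.* Up to round $T$, each source example in Phase 1 is good with conditional probability at least $1/s$. Compare with independent trials and apply the Chernoff bound. The probability that Phase 1 ends by round $T$ with fewer than $N/(2s)$ good examples is at most $e^{-N/(8s)}\le e^{-2s}$.

Suppose it ends with at least that many. The good examples are distinct, and by Fact 3 they were all appended. By Fact 2 and Lemma A.1, they satisfy the hypotheses of Lemma A.2. Fix the resulting $F$ and $Q$.

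Condition on the history before a trial. The trial chooses $F$ with probability at least $\rho$. Given this choice, $|Q\cap F'|/|F'|$ has expectation at least $\tau$. It is therefore at least $\tau/2$ with probability at least $\tau/2$. Condition on this event too.

The box $Q\cap F'$ lies in $L(G)$. Its perimeter is at most $3N\le N'/R'$, and its volume is at most $2W\le N^2\le N'^2/R'$. By Lemma A.1, the number $D$ of source strings that fall in it always satisfies $D\le\tau N'/8$.

On the other hand, $|U_t|\le2H\le\tau|F'|/4$. So each source string falls in $Q\cap F'$ with conditional probability at least $\tau/4$. Hence
$$\frac{\tau N'}8\ \ge\ \mathbb E[D]\ \ge\ \frac\tau4\,N'\cdot\Pr[\text{the session ends before round }H].$$
The session thus ends before round $H$ with probability at most $1/2$.

Each trial therefore lasts until round $H$ with conditional probability at least $\rho\tau/4$. All trials end with probability at most $e^{-2s}$. Finally, $2e^{-2s}\le2^{-s}$. ∎

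**The generator.** Divide time into epochs $H/2\le t<H$, for $H=2,4,8,\dots$. In each epoch, start a run with $s=2$. Whenever a run gives up, start a new run with $s$ doubled. Abandon the current run when the epoch ends.

A run that gives up lasts at least $N\ge s$ rounds, so $s\le2H\le4t$ throughout. Hence each round takes polynomial time.

Let $s_0$ be the least power of two that is at least $\max(2,n,\ell,1/\delta,|\Sigma|)$. For $s\ge s_0$, Lemma A.3 shows that an epoch reaches parameter $2s$ by round $T$ with probability at most $2^{-s}$. So, for a constant $c_1$, the epoch contributes at most
$$(\log_2H)^{c_1}\sqrt H\,\Big(\sum_{s\le s_0}s^{c_1}+\sum_{s\ge s_0}2^{-s}(2s)^{c_1}\Big)=\mathrm{poly}(s_0,\log H)\sqrt H$$
to $\mathbb E[M_T]$. Summing over $H\le2T$ gives $\mathrm{poly}(s_0,\log T)\sqrt T$.

Good examples are distinct, and their expected number is at least $\delta T$. Hence $\delta T\le(|\Sigma|+1)^\ell$, so $\log T=O(\ell+\log(1/\delta))$. The theorem follows. ∎

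### A.4. Proof of Corollary 3.2

The weak pumping lemma of Seki et al. (1991) states that every infinite language of fan-out $f$ contains a set
$$\{u_0v_1^iu_1\cdots v_{2f}^iu_{2f}:i\ge0\},\qquad v_1\cdots v_{2f}\text{ nonempty}.$$
These sets form a countable inner-cover. We order them by description length and search them as in Hanneke et al. (2026).

At the start of an epoch, unless a test is in progress, begin testing the next set. A test outputs the shortest unused member of the set in each round, until an output is rejected. After a rejection, follow Section A.3 for the rest of the current epoch.

This takes polynomial time and adds at most one mistake per epoch. The analysis of runs did not depend on when they start, so Theorem 3.1 still holds. The test of a set inside $K$ never ends. Hence some test lasts forever, and no mistakes occur once it has begun. ∎

### A.5. Proof of Theorem 3.3

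Suppose such a generator exists, and fix any $k$ with $(\alpha-\beta)k>c+1$. We refute random $k$-SAT with $m=\lceil N^{\alpha k}\rceil$ clauses.

**The algorithm.** Encode each literal with $\lceil\log_22N\rceil$ bits. Let $X$ be the set of encodings of all $(2N)^k$ tuples of literals, and let $Z\subseteq X$ be the set of input clauses. Choose a uniform $p\in\{0,1\}^N$ and put
$$K=(X\setminus Z)\cup p\{0,1\}^* .$$

Simulate the generator for $T=\lfloor N^k/4\rfloor$ rounds. In each round the adversary flips a fair coin. On tails, if the previous output was an accepted string of $X$, it presents that string. In all other cases it presents a uniform string of $X\setminus Z$ that it has not presented before.

Answer "satisfiable" if $M_T\le\mu:=2^{-k-7}m$, and "random" otherwise. This takes polynomial time.

**Satisfiable formulas.** Fix a satisfying assignment, and let $X_0$ be the set of $N^k$ tuples of false literals. No clause lies in $X_0$, so $X_0\cup p\{0,1\}^*\subseteq K$. This core has a deterministic automaton and a grammar of size $O(kN)$.

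Each example lies in $X_0\setminus U_{t-1}$ with conditional probability at least
$$\frac12\cdot\frac{N^k-2T}{(2N)^k}\ge2^{-k-2}.$$
So the adversary is informative with $\ell=O(k\log N)$ and constant $\delta$. Therefore $\mathbb E[M_T]=O((N\log N)^cN^{\beta k})=o(\mu)$. By Markov's inequality, we answer "satisfiable" with probability $1-o(1)$.

**Random formulas.** Let $X'\subseteq X$ consist of the tuples on distinct variables, so $|X\setminus X'|=o(T)$. Since $\alpha<1/2$, the clauses are distinct with probability $1-o(1)$. Given this, $Z$ is a uniform $m$-subset of $X'$.

A *probe* is an output in $X'$ that has not appeared earlier as an example or an output. Each of the following holds with probability $1-o(1)$:

- no output begins with $p$, because the interaction is independent of $p$ until one does;
- at least $T/3$ of the rounds $t<T$ are followed by tails.

Assume both, and suppose $M_T\le\mu$. An accepted output followed by tails becomes the next example, so all such outputs are distinct. Each of them that lies in $X'$ was a probe when first output. There are thus at least $T/3-\mu-o(T)\ge T/4$ probes.

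A transcript has the same likelihood under every $Z$ consistent with it. So, given the past, $Z$ is uniform among the consistent $m$-subsets. While at most $m/2$ clauses have been output, each probe therefore lies in $Z$ with conditional probability at least $m/(2|X|)$.

A sum of $\lceil T/4\rceil$ independent trials with this success probability has mean at least $2^{-k}m/40>3\mu$. By the Chernoff bound, the probability of making $T/4$ probes with at most $\mu$ mistakes is $o(1)$.

So we answer "random" with probability $1-o(1)$ over the formula and the coins. We have refuted random $k$-SAT for every sufficiently large $k$, contradicting RSAT($\alpha$). ∎

### A.6. Proof of Theorem 3.4

Suppose such a generator exists. Fix an integer $r>4c+1$, and let $N$ be a large power of two.

**Pseudorandom labels.** Write the output of the pseudorandom generator as $N$ blocks $g_1(\sigma),\dots,g_N(\sigma)$ of $N$ bits each. Label $i\in[N]^r$ with the first bit of $g_{i_r}(\cdots g_{i_1}(\sigma))$. By the hybrid argument of Goldreich, Goldwasser & Micali (1986), these $N^r$ labels are pseudorandom for a uniform seed $\sigma$.

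The label of $i$ is computed by a $d$-ary formula of depth $r$. Each node has a bit position in $[N]$, each internal node has a truth table, and the leaves read the seed. Let $\omega(i)$ list $i_1,\dots,i_r$, all the positions, and all the truth tables, in $k=O(1)$ fields of $\log_2N$ bits each. This word does not depend on $\sigma$. Put $\ell=k\log_2N$ and $V=\{\omega(i):i\in[N]^r\}$. For a uniform $p\in\{0,1\}^N$, let
$$K=\big(\{0,1\}^\ell\setminus V\big)\cup\{\omega(i):i\text{ has label }1\}\cup p\{0,1\}^* .$$

**The target is a small regular language.** In a word of $V$, every field other than $i_1,\dots,i_r$ is a fixed function of at most two other fields. A nondeterministic automaton with $O(N^3\log N)$ states and transitions accepts $\{0,1\}^\ell\setminus V$, by guessing an incorrect field and checking it.

A second automaton stores the truth tables and the seed bits at the leaf positions, and then evaluates the formula. It has $O(N)$ states and computes the label on $V$. Taking the union of these two automata with one for $p\{0,1\}^*$ shows that $K$ is regular and has a grammar with $n\le N^4$ rules.

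**The distinguisher.** Given $N^r$ labels, output $0$ if fewer than a third of them equal $1$. Otherwise, simulate the generator on $K$ against the following adversary.

The adversary first presents all of $\{0,1\}^\ell\setminus V$. It then continues for $N^r/4$ more rounds. In each of them it presents the previous output, if that was an accepted word of $V$. Otherwise it scans $V$ in order and presents the first unpresented word with label $1$.

With $T$ the total number of rounds, output $1$ with probability $\min(M_T,N^r)/N^r$.

For pseudorandom labels, the output is $1$ with probability at most $c(n\ell)^c/N^r=o(1)$.

For uniform labels, consider the simulation without the initial test, stopping it if the scan fails. Reveal each label only when it is needed. Let $D_y$ count the outputs in $V$ whose label was unrevealed and turned out to be $y$. Then $\mathbb E[D_0]=\mathbb E[D_1]$ and $M_T\ge D_0$.

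With probability $1-o(1)$, the initial test passes and no output begins with $p$. In that case the accepted outputs of the last $N^r/4$ rounds are distinct words of $V$. Each was counted by $D_1$, because the scan immediately presents every word it finds with label $1$. Thus $M_T\ge N^r/4-D_1$, and
$$\min(M_T,N^r)\ge\tfrac12\big(N^r/4-D_1+D_0\big).$$
The output is therefore $1$ with probability at least $1/8-o(1)$. This contradicts pseudorandomness. ∎

### A.7. Proofs of Propositions 3.5 and 3.6

*Proof of Proposition 3.5.* Give weight $1$ to each of the $\Gamma=2^{O(n\log n)}$ grammars with at most $n$ rules. Suppose some unused string is generated by grammars holding at least a $\delta/4$ fraction of the total weight. Output it, and delete those grammars if it is rejected. Otherwise call the round stuck. After a stuck round $t$, if $x_{t+1}\notin U_t$, double the weight of every grammar that generates $x_{t+1}$.

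Let $P$ count the stuck rounds before $T$, let $\nu$ count the rejections in non-stuck rounds, and let $D$ count the doublings of $G$. Since $G$ is never deleted,
$$2^D\le\Gamma e^{\delta(P-\nu)/4}.$$
Also $\mathbb E[D]\ge\delta\,\mathbb E[P]$. Taking logarithms and expectations gives $\mathbb E[P+\nu]\le4\ln\Gamma/\delta$. Finally, $M_T\le P+\nu+1$. ∎

*Proof of Proposition 3.6.* Query every string obtained from an example by replacing one substring with a substring of some example. Output an unused member of $K$ if one is found.

Suppose none is found in round $t$. Call a parse tree of $G$ *seen* if its yield is in $U_t$. Replacing a subtree of a seen tree by a subtree of a seen tree with the same root symbol gives a queried string of $L(G)$. So the resulting tree is also seen.

Let $G_t$ consist of the rules that occur in seen trees. We claim that every derivation tree of $G_t$ occurs as a subtree of a seen tree. To see this, take a seen tree that uses its top rule, and replace the child subtrees one at a time, by induction. If the derivation tree is rooted at the start symbol, we can then substitute it for an entire seen tree. Hence $L(G_t)\subseteq U_t$.

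A good example in round $t+1$ therefore adds a rule to $G_t$. This happens with conditional probability at least $\delta$ after each mistake before round $T$, and at most $n$ times in total. So $\delta(\mathbb E[M_T]-1)\le n$. ∎

## References

- Abascal, Guruswami, Kothari. Strongly refuting all semi-random Boolean CSPs. SODA 2021.
- Allen, O'Donnell, Witmer. How to refute a random CSP. FOCS 2015.
- Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- Angluin, Kharitonov. When won't membership queries help? *JCSS*, 1995.
- Applebaum, Kachlon. Sampling graphs without forbidden subgraphs and unbalanced expanders with negligible error. FOCS 2019.
- Barak, Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016.
- Charikar, Pabbaraju. Exploring facets of language generation in the limit. COLT 2025.
- Clark, Eyraud. Polynomial identification in the limit of substitutable context-free languages. *JMLR*, 2007.
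- Daniely, Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. COLT 2016.
- Feige. Relations between average case complexity and approximation complexity. STOC 2002.
- Goldreich, Goldwasser, Micali. How to construct random functions. *JACM*, 1986.
- Hanneke, Karbasi, Mehrotra, Velegkas. Language generation with feedback: Queries and mistakes. ICML 2026.
- Hazan, Kale, Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.
- Jimenez, Kozachinskiy, Opazo. Polynomial-time mistake-bounded language generation. arXiv:2606.16077, 2026.
- Kleinberg, Mullainathan. Language generation in the limit. NeurIPS 2024.
- Kleinberg, Peale, Reingold. Mistake-bounded language generation. arXiv:2605.10809, 2026.
- Kothari, Mori, O'Donnell, Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.
- Li, Han, Shi, Jiang, Gao. On computational hardness of mistake-bounded language generation: A random-oracle query separation. arXiv:2608.05029, 2026.
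- Li, Raman, Tewari. No-regret language generation. arXiv:2610.23641, 2026.
- Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics*, 1973.
- Seki, Matsumura, Fujii, Kasami. On multiple context-free grammars. *Theoretical Computer Science*, 1991.
- Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 2011.
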